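\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amsthm,amssymb,natbib}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bL}{\mathbf{\Lambda}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
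\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\ta}{\tilde{a}}
\newcommand{\tv}{\tilde{\bv}}
\newcommand{\zero}{\mathbf{0}}
\renewcommand{\epsilon}{\varepsilon}

\title[Limit laws of uniform generalization errors]{Limit laws of uniform generalization errors for binary linear classification via disorder chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the asymptotic distribution of the uniform generalization error of binary linear classifiers around its expectation.
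We consider standard Gaussian inputs, an arbitrary link function and a convex non-increasing Lipschitz loss, in the whole range $d\to\infty$, $d/n\to0$.
The fluctuations are of exact order $n^{-1/2}$, and they behave as the maximum of a Gaussian process with explicit covariance, plus deterministic shifts, over the solutions of a low-dimensional variational problem.
When the solution is unique, we obtain a central limit theorem whose variance is given by the order parameter of a spherical spin glass.
We evaluate this variance for the logistic and hinge losses, and show that an intercept can make the limit non-Gaussian.
\end{abstract}

\maketitle

\section{Introduction}

A linear classifier predicts a label $Y\in\{\pm1\}$ from an input vector $\bX\in\R^{d}$ by the sign of $\langle\bX,\bw\rangle+b$.
Given independent copies $(\bX_{i},Y_{i})_{i=1}^{n}$ of $(\bX,Y)$ and a loss function $\ell$, one considers the empirical and population risks
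\begin{equation*}
\Risk_{n}(\bw,b)=\frac{1}{n}\sum_{i=1}^{n}\ell\left(Y_{i}(\langle\bX_{i},\bw\rangle+b)\right),\qquad \Risk(\bw,b)=\E[\Risk_{n}(\bw,b)]
\end{equation*}
on $\calT=\{\|\bw\|\le R_{\bw}\}\times[-R_{b},R_{b}]$.
The logistic loss $\log(1+e^{-t})$ and the hinge loss $\max\{0,1-t\}$ are the standard choices.
The largest amount by which the training data understate the risk is the uniform generalization error
\begin{equation*}
\calG_{n}:=\sup_{(\bw,b)\in\calT}\left(\Risk(\bw,b)-\Risk_{n}(\bw,b)\right).
\end{equation*}

\citet{nakakita2025} splits $\calG_{n}$ into its expectation and a residual $\calG_{n}-\E[\calG_{n}]$.
For isotropic inputs the expectation is $O(\sqrt{d/n})$, and that study shows by isoperimetry that the residual is $O(n^{-1/2})$ in every dimension.
We ask what the residual actually is: \emph{does $\sqrt{n}(\calG_{n}-\E[\calG_{n}])$ have a limit law when $d$ grows with $n$, and which one?}
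Even the order is not evident, because maxima of high-dimensional random fields often fluctuate much less than isoperimetry allows \citep{chatterjee2014}.

We treat this question for standard Gaussian inputs under the sole growth condition $d\to\infty$, $d/n\to0$.
The answer is simplest for the logistic loss with $R_{b}=0$ and $R_{\bw}\le2$.
Let $M=Y\langle\bX,\bw\rangle$, let $s$ be the norm of the component of $\bw$ orthogonal to the signal, and choose $\|\bw\|\le R_{\bw}$ to maximize $s^{2}\E[\ell'(M)^{2}]$.
Then, for every link function, signal strength and bias,
\begin{equation}\label{eq:intro}
\sqrt{n}\left(\calG_{n}-\E[\calG_{n}]\right)\to\calN\left(0,\ \Var(\ell(M))-\frac{s^{2}}{2}\E\left[\ell'(M)^{2}\right]\right)
\end{equation}
in distribution.
The hinge loss requires a different formula at every radius.
With an intercept, the limit can be skew-normal.

\subsection{Main idea: Overlaps of worst-case classifiers}
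On each sphere of classifiers, the covariance of $\sqrt{n}(\Risk-\Risk_{n})$ is a function $\xi$ of the inner product, or \emph{overlap}, of two directions.
The Gaussian field with this covariance is a spherical spin glass.
It is tempting to replace the empirical process by this field.
However, the error bound for the replacement is only $o(\sqrt{d})$ in our range, whereas the fluctuations we seek are of order one.

We therefore use the Gaussian field only to locate maximizers.
A leave-one-out argument shows that $\sqrt{n}(\calG_{n}-\E[\calG_{n}])$ is close in $L^{2}$ to a martingale as soon as $d/n\to0$.
The conditional variance of its $i$th increment is an average of $\xi(\langle\hat{\bv},\check{\bv}\rangle)/n$, where $\hat{\bv}$ and $\check{\bv}$ are the worst-case directions for two samples sharing their first $i-1$ observations.
We prove that this overlap converges to a constant $r_{t}$ when $i/n\to t$, a property known as disorder chaos.
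Any other overlap lowers the sum of the two maxima by a multiple of $\sqrt{d}$, so an approximation error of $o(\sqrt{d})$ does no harm here.
The martingale central limit theorem then gives the variance $\int_{0}^{1}\xi(r_{t})\diff t$.

\subsection{Contributions}
Our main result is Theorem \ref{thm:main}, which describes the law of the residual for every convex non-increasing Lipschitz loss and every link function.
It shows that the rate $n^{-1/2}$ is always attained, and it gives Gaussian and skew-normal limits with explicit parameters (Corollary \ref{cor:laws}).
To our knowledge, these are the first limit laws for uniform generalization errors in which $d/n$ may tend to zero arbitrarily slowly; see Table \ref{tab:comparison}.
On the way, we determine the overlap of worst-case classifiers under partial resampling (Theorem \ref{thm:chaos}) and the limit of $\sqrt{n/d}\,\E[\calG_{n}]$ (Proposition \ref{prop:mean}).
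The last limit follows from known tools, and we regard it as a preliminary step.

\begin{table}[htbp]
\centering
\begin{tabular}{llll}
\hline
Study & Process & Conclusion & Range\\
\hline
\citet{nakakita2025} & empirical & tail bound & any $d$\\
\citet{cck2014} & empirical & Gaussian coupling & needs $d\ll n^{1/4}$\\
\citet{chensen2017} & Gaussian, even & limit law & $d\to\infty$\\
This work & empirical & limit law & $1\ll d\ll n$\\
\hline
\end{tabular}
\vskip 0.05in
\caption{Results on the fluctuations of suprema over $d$-dimensional classes.}
\label{tab:comparison}
\end{table}

\subsection{Literature review}
The inequalities of \citet{bousquet2002}, \citet{adamczak2008} and \citet{nakakita2025} bound the tails of suprema of empirical processes, but do not identify their distribution.
For fixed $d$, Donsker's theorem gives a limit.
For growing $d$, \citet{cck2014} couple the supremum with that of a Gaussian process.
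Their error for a class of dimension $d$ contains a term of order at least $d^{2/3}n^{-1/6}$, and the law of the Gaussian supremum is left unspecified.

The link between worst-case classifiers and spin glasses is known at first order.
\citet{abbara2020} compute Rademacher complexities by the replica method, and \citet{montanari2024} study extremal projections of Gaussian data when $d/n$ converges to a positive constant.
In that regime, a recent preprint \citep{openai2026} proves a formula for the free energy of the spherical perceptron with a bounded continuous potential.
These studies concern limiting values rather than fluctuations.

For spherical spin glasses, the Parisi formula is due to \citet{talagrand2006} and \citet{chen2013}.
Its zero-temperature versions are due to \citet{chensen2017} and \citet{jagannath2017}; the form we use is a reparametrization of that in \citet{auffinger2018} and \citet{huang2021}.
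The work closest to ours is \citet{chensen2017}.
Building on \citet{chhs2015} and \citet{cdp2017}, they prove disorder chaos and deduce a central limit theorem for the maximum of a Gaussian field with an even analytic covariance and a deterministic external field.
We take from these studies the principle that chaos yields normality, and the choice of parameters in the bound for two coupled systems.
Their theorems do not apply here.
Our field is not Gaussian, its covariance may have odd terms, and $\xi''(1)=\infty$ for the hinge loss.
Moreover, a continuum of correlated spheres competes for the maximum.

\subsection{Paper organization}
Section \ref{sec:notation} fixes the model.
Section \ref{sec:fundamental} treats the variational problem and the Gaussian field.
Section \ref{sec:limit} states the limit theorems, and Section \ref{sec:appl} evaluates them for particular losses.
Sections \ref{sec:discussion} and \ref{sec:concluding} discuss the results and their limits.
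The proofs are in the Appendix.

\section{Notation and definitions}\label{sec:notation}
The following assumption is in force throughout.

\begin{assumption}\label{assum}
We have $\bX\sim\calN(\zero,\mathbf{I}_{d})$ and $\Pr(Y=y\mid\bX)=g(y(\langle\bX,\btheta_{1}\rangle+\theta_{0}))$, where $g:\R\to[0,1]$ is measurable and $g(t)+g(-t)=1$.
The loss $\ell:\R\to[0,\infty)$ is convex, non-increasing, non-constant and $L$-Lipschitz.
The objects $g,\ell,\|\btheta_{1}\|,\theta_{0}$, $R_{\bw}>0$ and $R_{b}\ge0$ do not depend on $n$, while $d\to\infty$ and $d/n\to0$.
\end{assumption}

We write $\ell'$ for the right derivative, and $C$ for constants independent of $n$, $d$ and the small parameter $\epsilon$.
The pair $(\eta,\eta_{q})$ consists of standard normal variables with correlation $q$, independent of everything else.
The quadratic Wasserstein distance between the laws of two random variables is denoted by $\mathsf{W}_{2}$.

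If $\btheta_{1}\neq\zero$, we set $N=d-1$ and $T=\langle\bX,\btheta_{1}\rangle/\|\btheta_{1}\|$, and write $\bw=m\btheta_{1}/\|\btheta_{1}\|+s\bv$ with $s\ge0$ and $\bv$ in the unit sphere $\bbS$ of $\btheta_{1}^{\perp}\cong\R^{N}$.
If $\btheta_{1}=\zero$, we set $N=d$, $T=0$ and $\bw=s\bv$, and always take $m=0$.
We call $a=(m,b,s)$ the \emph{profile} of $(\bw,b)$.
Profiles range over
\begin{equation*}
\calA:=\{(m,b,s):m^{2}+s^{2}\le R_{\bw}^{2},\ |b|\le R_{b},\ s\ge0\},\qquad \calA_{+}:=\calA\cap\{s>0\}.
\end{equation*}
Let $\bZ$ be the projection of the label-weighted input $Y\bX$ onto $\btheta_{1}^{\perp}$.
It is standard Gaussian and independent of $(T,Y)$.
With $A_{a}:=Y(mT+b)$, the margin equals $A_{a}+s\langle\bZ,\bv\rangle$, and so the population risk is a function $\Risk(a)$ of the profile.
Put $\zeta=(YT,Y,\bZ)$ and
\begin{equation*}
f_{a,\bv}(\zeta):=\Risk(a)-\ell(A_{a}+s\langle\bZ,\bv\rangle),\qquad H_{n}(a,\bv):=\frac{1}{\sqrt{n}}\sum_{i=1}^{n}f_{a,\bv}(\zeta_{i}).
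\end{equation*}
Then $\sqrt{n}\calG_{n}=\max_{\calA\times\bbS}H_{n}$ and $\E[f_{a,\bv}f_{\ta,\tv}]=\xi_{a\ta}(\langle\bv,\tv\rangle)$, where
\begin{equation*}
\xi_{a\ta}(q):=\Cov\left(\ell(A_{a}+s\eta),\ell(A_{\ta}+\tilde{s}\eta_{q})\right),\qquad \xi_{a}:=\xi_{aa}.
\end{equation*}

\begin{definition}
A \emph{mixture} is a series $\xi(q)=\sum_{k\ge0}c_{k}q^{k}$ with all $c_{k}\ge0$, $c_{1}c_{2}>0$ and $\xi'(1)<\infty$.
A function $B:[0,\xi'(1))\to(0,\infty)$ is \emph{admissible} if it is convex and non-decreasing.
\end{definition}

\section{Fundamental results for the associated spin glass}\label{sec:fundamental}

\subsection{Covariance functions}
Convexity and monotonicity of the loss pass to the covariance on all of $[-1,1]$.
This will replace the evenness assumed in earlier work.

\begin{lemma}\label{lem:cov}
Let $a,\ta\in\calA_{+}$.

(i) $\xi_{a}$ is a mixture, and $\xi_{a\ta}'(q)=s\tilde{s}\,\E[\ell'(A_{a}+s\eta)\ell'(A_{\ta}+\tilde{s}\eta_{q})]$.
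This function is continuous, non-negative and non-decreasing on $[-1,1]$, analytic on $(-1,1)$, and positive at $0$.

(ii) If $q,\tilde{q}\in[0,1]$, $0\le r\le\sqrt{q\tilde{q}}$ and $j\in\{1,2\}$, then $\xi_{a\ta}^{(j)}(r)^{2}\le\xi_{a}^{(j)}(q)\xi_{\ta}^{(j)}(\tilde{q})$ whenever the right-hand side is finite.

(iii) The map $(a,\ta)\mapsto\xi_{a\ta}\in C^{1}[-1,1]$ is $1/2$-H\"older on compact subsets of $\calA_{+}^{2}$.
\end{lemma}

\subsection{The variational problem}
For a mixture $\xi$ and an admissible $B$, define
\begin{equation*}
\calP_{\xi}(B):=\frac{1}{2}\int_{0}^{1}B(\xi'(q))\diff q+\frac{1}{2}\int_{0}^{\xi'(1)}\frac{\diff x}{B(x)},\qquad \calE(\xi):=\inf_{B}\calP_{\xi}(B).
\end{equation*}

\begin{lemma}[see also Theorem 2 of \citealp{chensen2017}]\label{lem:var}
There is a unique minimizer $B_{\xi}$, and it is constant on $[0,\xi'(0)]$.
The numbers $\chi_{\xi}:=1/B_{\xi}(0)$ and $q_{\xi}:=\sup\{q\in[0,1):B_{\xi}(\xi'(q))=B_{\xi}(0)\}$ satisfy
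\begin{equation}\label{eq:stationary}
q_{\xi}=\chi_{\xi}^{2}\xi'(q_{\xi}),\qquad \chi_{\xi}^{2}\xi''(q_{\xi})\le1.
\end{equation}
\end{lemma}

For $\xi=\xi_{a}$ we write $\calE(a),B_{a},\chi_{a},q_{a}$, and we set $\calE(a)=0$ if $s=0$.
The case $q_{a}=1$ is called replica symmetric.

\begin{lemma}\label{lem:fixed}
The function $\calE$ is continuous on $\calA$ and positive on $\calA_{+}$.
For $a,\ta\in\calA_{+}$ and $t\in[0,1]$, the equation
\begin{equation}\label{eq:fixed}
r=t\chi_{a}\chi_{\ta}\xi_{a\ta}'(r),\qquad 0\le r\le\sqrt{q_{a}q_{\ta}},
\end{equation}
has a unique solution $r_{t}(a,\ta)$, which is continuous in $(a,\ta)$ if $t<1$.
With $\rho_{t}(a,\ta):=\xi_{a\ta}(r_{t}(a,\ta))$ and $r_{1}=r_{1}(a,\ta)$, we have
\begin{equation}\label{eq:Gamma}
\Gamma(a,\ta):=\int_{0}^{1}\rho_{t}(a,\ta)\diff t=\xi_{a\ta}(r_{1})-\frac{r_{1}}{2}\xi_{a\ta}'(r_{1}).
\end{equation}
Within a fixed compact subset of $\calA_{+}^{2}$, moving $(a,\ta)$ by at most $\epsilon\le1$ changes $\rho_{t}$ by at most $C\epsilon^{1/8}(1-t)^{-1/2}$.
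\end{lemma}

Note that $r_{1}(a,a)=q_{a}$ by \eqref{eq:stationary}.
We define
\begin{equation*}
\calE_{\ast}:=\max_{a\in\calA}\calE(a),\qquad \calA_{\ast}:=\{a\in\calA:\calE(a)=\calE_{\ast}\}.
\end{equation*}
The set $\calA_{\ast}$ of \emph{worst-case profiles} is a compact subset of $\calA_{+}$.

\subsection{Maxima of the Gaussian field}
Let $H$ be the continuous centred Gaussian field on $\calA\times\bbS$ with the covariance of $H_{n}$.
Given $t\in[0,1]$, let $\tilde{H}$ be a copy of $H$, jointly Gaussian with it, such that $\E[H(a,\bv)\tilde{H}(\ta,\tv)]=t\xi_{a\ta}(\langle\bv,\tv\rangle)$.

\begin{proposition}[zero-temperature Parisi formula]\label{prop:parisi}
For every $a\in\calA$, we have $N^{-1/2}\E[\max_{\bv}H(a,\bv)]\to\calE(a)$.
\end{proposition}

\begin{proposition}[cost of a wrong overlap]\label{prop:gap}
Let $t\in(0,1)$, $a,\ta\in\calA_{+}$ and $r\in[-1,1]\setminus\{r_{t}(a,\ta)\}$.
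If $r\le\sqrt{q_{a}q_{\ta}}$ or $a=\ta$, then
\begin{equation*}
\limsup_{N\to\infty}\frac{1}{\sqrt{N}}\E\left[\max_{\langle\bv,\tv\rangle=r}\left(H(a,\bv)+\tilde{H}(\ta,\tv)\right)\right]<\calE(a)+\calE(\ta).
\end{equation*}
\end{proposition}

\section{Limit theorems for uniform generalization errors}\label{sec:limit}

\subsection{The expectation}
\begin{proposition}\label{prop:mean}
We have $\sup_{a\in\calA}|N^{-1/2}\max_{\bv}H_{n}(a,\bv)-\calE(a)|\to0$ in $L^{1}$.
In particular, $\sqrt{n/d}\,\E[\calG_{n}]\to\calE_{\ast}$.
\end{proposition}

\subsection{Worst-case classifiers under resampling}
Let $(\tilde{\zeta}_{i})_{i=1}^{n}$ be obtained from $(\zeta_{i})_{i=1}^{n}$ by keeping the first $j$ observations and redrawing the others.
Let $\tilde{H}_{n}$ be the corresponding empirical process.
Maximizers are always chosen as measurable functions of their own sample.

\begin{theorem}[disorder chaos]\label{thm:chaos}
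Let $\calU,\tilde{\calU}\subset\calA_{+}$ be non-empty and compact, and let $j/n\to t\in(0,1)$.
If $(\hat{a},\hat{\bv})$ maximizes $H_{n}$ on $\calU\times\bbS$ and $(\check{a},\check{\bv})$ maximizes $\tilde{H}_{n}$ on $\tilde{\calU}\times\bbS$, then $\langle\hat{\bv},\check{\bv}\rangle-r_{t}(\hat{a},\check{a})\to0$ in probability.
\end{theorem}

\subsection{The residual}
We now state the main result, which requires nothing beyond Assumption \ref{assum}.

\begin{theorem}\label{thm:main}
The kernel $\Gamma$ in \eqref{eq:Gamma} is the covariance of a centred Gaussian process $W$.
There are non-empty finite sets $\calD_{n}\subset\calA_{\ast}$ and non-random numbers $\Delta_{n}(a)$ such that $V_{n}:=\max_{a\in\calD_{n}}(W(a)+\Delta_{n}(a))$ satisfies
\begin{equation*}
\mathsf{W}_{2}\left(\sqrt{n}(\calG_{n}-\E[\calG_{n}]),\ V_{n}-\E[V_{n}]\right)\to0.
\end{equation*}
If $\theta_{0}=0$ and $\calA_{\ast}=\{(m,b,s),(m,-b,s)\}$, one can take $\calD_{n}=\calA_{\ast}$ and $\Delta_{n}=0$.
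\end{theorem}

\begin{corollary}\label{cor:laws}
(i) The residual is of exact order $n^{-1/2}$:
\begin{equation*}
0<\min_{a,\ta\in\calA_{\ast}}\left(\Gamma(a,\ta)-\xi_{a\ta}(0)\right)\le\liminf_{n\to\infty}n\Var(\calG_{n})\le\limsup_{n\to\infty}n\Var(\calG_{n})\le\max_{a\in\calA_{\ast}}\Gamma(a,a).
\end{equation*}

(ii) If $\calA_{\ast}=\{a\}$, then, in $\mathsf{W}_{2}$,
\begin{equation*}
\sqrt{n}(\calG_{n}-\E[\calG_{n}])\to\calN\left(0,\ \xi_{a}(q_{a})-\frac{q_{a}}{2}\xi_{a}'(q_{a})\right).
\end{equation*}

(iii) If $\theta_{0}=0$ and $\calA_{\ast}=\{a,\bar{a}\}$ with $a=(m,b,s)$, $\bar{a}=(m,-b,s)$ and $b\neq0$, then, in $\mathsf{W}_{2}$,
\begin{equation*}
\sqrt{n}(\calG_{n}-\E[\calG_{n}])\to\sigma_{+}\eta+\sigma_{-}\left(|\eta_{0}|-\sqrt{2/\pi}\right),\qquad \sigma_{\pm}^{2}=\frac{\Gamma(a,a)\pm\Gamma(a,\bar{a})}{2}.
\end{equation*}
Here $\sigma_{-}>0$, and so the limit is not Gaussian.
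\end{corollary}

\begin{remark}
All results of this section also hold for $\sup_{\calT}(\Risk_{n}-\Risk)$, with the same $\calE$ and $\Gamma$.
Indeed, the proofs are unchanged when $f_{a,\bv}$ is replaced by $-f_{a,\bv}$.
\end{remark}

\section{Applications to the logistic and hinge losses}\label{sec:appl}
For $a\in\calA_{+}$, define $\bar{q}_{a}:=\sup\{q\in[0,1):q\xi_{a}''(q)\le\xi_{a}'(q)\}$ and
\begin{equation*}
\underline{\calE}(a):=\sqrt{\bar{q}_{a}\xi_{a}'(\bar{q}_{a})}+\int_{\bar{q}_{a}}^{1}\sqrt{\xi_{a}''(q)}\diff q.
\end{equation*}
The equality cases in part (ii) below correspond to Propositions 1 and 2 of \citet{chensen2017}.

\begin{lemma}\label{lem:closed}
(i) $\calE(m,b,s)$ is strictly increasing in $s$, and thus $m^{2}+s^{2}=R_{\bw}^{2}$ on $\calA_{\ast}$.

(ii) We have $\min_{0<q\le1}\sqrt{\xi_{a}'(q)/q}\le\underline{\calE}(a)\le\calE(a)\le\sqrt{\xi_{a}'(1)}$.
If $\bar{q}_{a}=1$, or if $(\xi_{a}'')^{-1/2}$ is concave on $[\bar{q}_{a},1)$, then $\calE(a)=\underline{\calE}(a)$ and $q_{a}=\bar{q}_{a}$.
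\end{lemma}

By part (i), the central limit theorem holds for every loss in Assumption \ref{assum} and every radius when $\btheta_{1}=\zero$ and $R_{b}=0$.

\subsection{Logistic regression}
\begin{proposition}\label{prop:logistic}
Let $\ell(t)=\log(1+e^{-t})$ and $R_{\bw}\le2$.

(i) $\calA_{\ast}$ is the set of maximizers of $s^{2}\E[\ell'(A_{a}+s\eta)^{2}]$, the maximum is $\calE_{\ast}^{2}$, and $q_{a}=1$ on $\calA_{\ast}$.

(ii) If $R_{b}=0$, then $\calA_{\ast}$ is a singleton for every $g$, $\btheta_{1}$ and $\theta_{0}$.
Hence \eqref{eq:intro} holds.

(iii) Let $\btheta_{1}=\zero$ and $R_{b}>0$.
If $\E[Y]\neq0$, then $\calA_{\ast}$ is a singleton and the limit is Gaussian.
If $\theta_{0}=0$, then $\calA_{\ast}=\{(0,\pm R_{b},R_{\bw})\}$ and the limit is the non-Gaussian law of Corollary \ref{cor:laws}-(iii).
\end{proposition}

For the logistic link, the limit of $n\Var(\calG_{n})$ in (iii) is discontinuous in the bias.
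It tends to $\sigma_{+}^{2}+\sigma_{-}^{2}$ as $\theta_{0}\to0$, but equals $\sigma_{+}^{2}+(1-2/\pi)\sigma_{-}^{2}$ at $\theta_{0}=0$.

Some restriction on the radius is needed in (i).
For $a=(0,0,R_{\bw})$ and large $R_{\bw}$, the quantity $\xi_{a}''(1)=R_{\bw}^{4}\E[\ell''(R_{\bw}\eta)^{2}]$ is of order $R_{\bw}^{3}$, while $\xi_{a}'(1)\le R_{\bw}^{2}$.
Then \eqref{eq:stationary} forces $q_{a}<1$.

\subsection{Support vector machines}
Let $\ell(t)=\max\{0,1-t\}$ and $\tau:=(1-A_{a})/s$.
Lemma \ref{lem:cov} and Plackett's identity give
\begin{equation}\label{eq:hinge}
\xi_{a}'(q)=s^{2}\Pr(\eta<\tau,\ \eta_{q}<\tau),\qquad \xi_{a}''(q)=\frac{s^{2}\E[e^{-\tau^{2}/(1+q)}]}{2\pi\sqrt{1-q^{2}}}.
\end{equation}
Since $\xi_{a}''(1)=\infty$, replica symmetry never holds.
The variational problem can nevertheless be solved.

\begin{proposition}\label{prop:hinge}
For the hinge loss and all $g,\btheta_{1},\theta_{0},R_{\bw},R_{b}$, the set $\calA_{\ast}$ is the set of maximizers of $\underline{\calE}$, and the maximum is $\calE_{\ast}$.
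For $a\in\calA_{\ast}$, $q_{a}$ is the unique root in $(0,1)$ of $q\xi_{a}''(q)=\xi_{a}'(q)$.
\end{proposition}

\section{Discussion}\label{sec:discussion}

\subsection{Comparison with concentration bounds}
Take $\btheta_{1}=\zero$, $\theta_{0}=0$ and $R_{b}=0$.
For a $1$-Lipschitz loss, \citet{nakakita2025} bounds $\sqrt{n/d}\,\E[\calG_{n}]$ by $2R_{\bw}$, and gives $\sqrt{n}(\calG_{n}-\E[\calG_{n}])$ a subgaussian tail with variance proxy $R_{\bw}^{2}$.
For the logistic loss with $R_{\bw}=1$, our formulas give $\calE_{\ast}\approx0.54$ and a limiting variance of about $0.125$.
For the hinge loss, as $R_{\bw}\to\infty$, $q_{a}$ tends to $\sin\omega\approx0.94$, where $\tan\omega=\pi/2+\omega$.
In this limit $\calE_{\ast}\approx0.70R_{\bw}$, and the variance is about $0.104R_{\bw}^{2}$.
Isoperimetry thus finds the right order in these examples, and overstates the variance by a factor of eight to ten.
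Its bounds, unlike our results, hold for finite $n$ and for non-Gaussian inputs.

\subsection{Ties between profiles}
If $\calA_{\ast}$ contains profiles that are not related by symmetry, we do not compute the shifts $\Delta_{n}$, and we do not claim that the law converges along the whole sequence.
This would require expected maxima of order $\sqrt{d}$ to within $o(1)$.
Corollary \ref{cor:laws}-(i) is not affected.

\section{Concluding remarks}\label{sec:concluding}
The residual of the uniform generalization error can be described precisely even though its expectation is known only to first order.
Two extensions remain open.
When $d/n$ has a positive limit, the leave-one-out remainder in Appendix \ref{app:main} need not vanish, and the Gaussian field no longer gives the first-order term.
For anisotropic inputs with diverging effective rank, one would need versions of Propositions \ref{prop:parisi} and \ref{prop:gap} on ellipsoids.

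\appendix

\section{Proofs of the results in Section \ref{sec:fundamental}}

\subsection{Proofs of Lemmas \ref{lem:cov}--\ref{lem:fixed}}

\begin{proof}[Proof of Lemma \ref{lem:cov}]
Let $\mathrm{He}_{k}$ be the orthonormal Hermite polynomials, and put
\begin{equation*}
h_{a,k}:=\E\left[(\ell(A_{a}+s\eta)-\Risk(a))\mathrm{He}_{k}(\eta)\mid T,Y\right].
\end{equation*}
Since $\ell$ is Lipschitz, $s\ell'(A_{a}+s\eta)=\sum_{k\ge1}\sqrt{k}h_{a,k}\mathrm{He}_{k-1}(\eta)$ in $L^{2}$.
Mehler's formula gives
\begin{equation}\label{eq:hermite}
\xi_{a\ta}(q)=\sum_{k\ge0}\E[h_{a,k}h_{\ta,k}]q^{k},\qquad \sum_{k\ge1}k\E[h_{a,k}^{2}]\le L^{2}s^{2},
\end{equation}
together with the expression for $\xi_{a\ta}'$.
Part (ii) follows from the Cauchy--Schwarz inequality.

By Assumption \ref{assum}, $-\ell'(x)=\nu((x,\infty))$ for a non-zero measure $\nu$ of mass at most $L$.
Hence $\xi_{a\ta}'(q)$ is an integral of orthant probabilities of $(\eta,\eta_{q})$ against a positive measure.
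These are positive at $q=0$, and non-decreasing in $q$ by Slepian's inequality.
Moreover, $\sqrt{2}h_{a,2}=s\E[\eta\ell'(A_{a}+s\eta)\mid T,Y]>0$, because $\ell'$ is non-decreasing and non-constant.
This proves (i).

For (iii), the probability that $u$ lies between $A_{a}+s\eta$ and $A_{\ta}+\tilde{s}\eta$ is
\begin{equation*}
\E\left|\Phi((u-A_{a})/s)-\Phi((u-A_{\ta})/\tilde{s})\right|\le C|a-\ta|,
\end{equation*}
uniformly in $u$, where $\Phi$ is the normal distribution function.
Thus $\|\ell'(A_{a}+s\eta)-\ell'(A_{\ta}+\tilde{s}\eta)\|_{2}^{2}\le C|a-\ta|$.
The same bound for $\ell$ is immediate, and (iii) follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:var}]
Put $\bar{x}=\xi'(1)$.
Replacing $B$ by $\max\{B,B(\xi'(0))\}$ does not increase $\calP_{\xi}$, so we may assume that $B$ is constant on $[0,\xi'(0)]$.
Then
\begin{equation}\label{eq:apriori}
\frac{\xi'(0)}{2\calP_{\xi}(B)}\le B(0)\le B(\xi'(q))\le\frac{2\calP_{\xi}(B)}{1-q},\qquad q\in[0,1).
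\end{equation}
Helly's theorem and Fatou's lemma give a minimizer $B=B_{\xi}$.
It is unique because $u\mapsto1/u$ is strictly convex.

Define the continuous functions
\begin{equation*}
F(x):=\mathrm{Leb}\{q\in[0,1]:\xi'(q)\le x\}-\int_{0}^{x}B^{-2},\qquad J(y):=\int_{0}^{\bar{x}}(x-y)_{+}\diff F(x).
\end{equation*}
The derivative of $2\calP_{\xi}$ at $B$ in a direction $\psi$ is $\int\psi\diff F$.
The directions $\pm1$ give $F(\bar{x})=0$, whence $J(y)=-\int_{y}^{\bar{x}}F$.
The directions $(\cdot-y)_{+}$ give $J\ge0$.
Write $B(x)=B(0)+\int(x-y)_{+}\mu(\mathrm{d}y)$ with $\mu\ge0$.
The directions $\pm B$ give $\int J\diff\mu=0$, so $J$ vanishes on the support of $\mu$.

Let $x_{0}=\xi'(q_{\xi})$.
If $q_{\xi}<1$, then $x_{0}\in(0,\bar{x})$ lies in the support of $\mu$.
It minimizes $J$, and so $J(x_{0})=F(x_{0})=0$.
The same equalities hold if $q_{\xi}=1$.
On $[0,q_{\xi}]$ we have $F(\xi'(q))=q-\chi_{\xi}^{2}\xi'(q)$, which gives the identity in \eqref{eq:stationary}.
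If $\chi_{\xi}^{2}\xi''(q_{\xi})>1$, then $F>0$ just to the left of $x_{0}$.
Thus $J<0$ there, a contradiction.
\end{proof}

We often use the following comparison, which follows from monotonicity and a change of variables.
If two mixtures satisfy $\tilde{\xi}'\le\kappa\xi'$ on $[0,1]$, then
\begin{equation}\label{eq:scale}
\calP_{\tilde{\xi}}\left(\sqrt{\kappa}B(\cdot/\kappa)\right)\le\sqrt{\kappa}\calP_{\xi}(B),\qquad\text{and so}\qquad\calE(\tilde{\xi})\le\sqrt{\kappa}\calE(\xi).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:fixed}]
(Step 1: Regularity of $\calE$ and $\chi$)
Positivity of $\calE$ follows from \eqref{eq:apriori}.
A constant $B$ gives $\calE(a)\le\sqrt{\xi_{a}'(1)}\le Ls$, and hence continuity at $s=0$.
Let $a,\ta$ lie in a compact subset of $\calA_{+}$, with $|a-\ta|\le\epsilon$.
By Lemma \ref{lem:cov}, $\xi_{a}'$ and $\xi_{\ta}'$ are within a factor $\kappa=1+C\epsilon^{1/2}$ of each other on $[0,1]$.
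So \eqref{eq:scale} gives the continuity of $\calE$.

It also shows that $B=\sqrt{\kappa}B_{a}(\cdot/\kappa)$ satisfies $\calP_{\xi_{\ta}}(B)\le\kappa\calE(\ta)$.
Both $B$ and $B_{\ta}$ are constant on $[0,\xi_{\ta}'(0)]$, with values $u$ and $\tilde{u}$, say.
Hence
\begin{equation*}
\frac{\kappa-1}{2}\calE(\ta)\ge\frac{\calP_{\xi_{\ta}}(B)+\calP_{\xi_{\ta}}(B_{\ta})}{2}-\calP_{\xi_{\ta}}\left(\frac{B+B_{\ta}}{2}\right)\ge\frac{\xi_{\ta}'(0)(u-\tilde{u})^{2}}{4u\tilde{u}(u+\tilde{u})}.
\end{equation*}
By \eqref{eq:apriori}, $u$ and $\tilde{u}$ are bounded away from $0$ and $\infty$.
Therefore $|\chi_{a}-\chi_{\ta}|\le C\epsilon^{1/4}$.

(Step 2: The fixed point)
By Lemma \ref{lem:cov}-(ii) and \eqref{eq:stationary}, the right-hand side of \eqref{eq:fixed} is a $t$-Lipschitz map of $I=[0,\sqrt{q_{a}q_{\ta}}]$ into itself.
This settles the case $t<1$.
The function $r-\chi_{a}\chi_{\ta}\xi_{a\ta}'(r)$ is non-decreasing on $I$, negative at $0$ and non-negative at the right end.
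By analyticity it has exactly one zero $r_{1}$.
The map $t(r)=r/(\chi_{a}\chi_{\ta}\xi_{a\ta}'(r))$ sends $[0,r_{1}]$ continuously onto $[0,1]$ and satisfies $r_{t(r)}=r$, so it is increasing.
Integration by parts gives
\begin{equation*}
\int_{0}^{1}\xi_{a\ta}(r_{t})\diff t=\xi_{a\ta}(r_{1})-\int_{0}^{r_{1}}t(r)\xi_{a\ta}'(r)\diff r=\xi_{a\ta}(r_{1})-\frac{r_{1}^{2}}{2\chi_{a}\chi_{\ta}},
\end{equation*}
which is \eqref{eq:Gamma}.

Finally, let $r\le r'$ be the fixed points for two pairs at distance at most $\epsilon$.
Both lie in the interval associated with $r'$.
Step 1 therefore gives $r'-r\le t(r'-r)+C\epsilon^{1/4}$.
Thus $r_{t}$ and $\rho_{t}$ change by at most $C\min\{1,\epsilon^{1/4}/(1-t)\}\le C\epsilon^{1/8}(1-t)^{-1/2}$.
\end{proof}

\subsection{An upper bound for Gaussian maxima}
The next lemma is a zero-temperature form of the bounds of \citet{guerra2003}, \citet{talagrand2006} and \citet{panchenko2007}.
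We prove it because we need it without evenness or a bounded second derivative.
Matrices carry the Frobenius inner product.

\begin{lemma}\label{lem:guerra}
Let $\bQ$ be a $p\times p$ correlation matrix, and let $\Xi$ be convex and $C^{1}$ on $[-1,1]^{p\times p}$.
Let $K$ be a continuous centred Gaussian field on $\{\bV\in\R^{N\times p}:\bV^{\top}\bV=\bQ\}$ with covariance $\Xi(\bV^{\top}\bV')$.
For $\bM_{0},\ldots,\bM_{k}=\bQ$ in $[-1,1]^{p\times p}$, put $\bC_{j}=\nabla\Xi(\bM_{j})$ and $\vartheta_{j}=\langle\bC_{j},\bM_{j}\rangle-\Xi(\bM_{j})$.
Suppose that the $\bC_{j}$ are symmetric, that $0\preceq\bC_{0}\preceq\cdots\preceq\bC_{k}$, and that $\delta_{j}:=\vartheta_{j}-\vartheta_{j-1}\ge0$.
Let $0\le\gamma_{1}\le\cdots\le\gamma_{k}$, $\bL_{0}\succ0$ and $\bL_{j}=\bL_{j-1}+\gamma_{j}(\bC_{j}-\bC_{j-1})$.
Then
\begin{equation}\label{eq:guerra}
\limsup_{N\to\infty}\frac{\E[\max K]}{\sqrt{N}}\le\frac{1}{2}\left(\tr(\bL_{k}\bQ)+\tr(\bL_{0}^{-1}\bC_{0})+\sum_{j=1}^{k}(I_{j}-\gamma_{j}\delta_{j})\right),
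\end{equation}
where $I_{j}:=\int_{0}^{1}\tr\left(((1-u)\bL_{j-1}+u\bL_{j})^{-1}(\bC_{j}-\bC_{j-1})\right)\diff u$.
\end{lemma}

\begin{proof}
By continuity we may assume that all $\gamma_{j}>0$.
Then $\gamma_{j}I_{j}=\log(\det\bL_{j}/\det\bL_{j-1})$.
Take a rooted tree of depth $k$ in which each vertex at depth $j-1$ has $n_{j}=\lceil\exp(N\gamma_{j}^{2}\delta_{j}/2)\rceil$ children.
Attach to each vertex at depth $j\ge1$ an $\calN(0,\delta_{j})$ variable and an $N\times p$ matrix with independent $\calN(\zero,\bC_{j}-\bC_{j-1})$ rows.
Attach to the root a matrix with independent $\calN(\zero,\bC_{0})$ rows.
These objects are independent of each other and of $K$.
Let $y_{\alpha}$ and $\bz_{\alpha}$ be the sums of the variables and of the matrices along the path from the root to $\alpha$.

Suppose that the last common ancestor of two leaves $\alpha,\alpha'$ has depth $j$, and put $\bM=\bV^{\top}\bV'$.
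Convexity gives $\Xi(\bM)+\vartheta_{j}\ge\langle\bC_{j},\bM\rangle$.
Hence
\begin{align*}
\tfrac{1}{2}\E\left[(K(\bV)+y_{\alpha}-K(\bV')-y_{\alpha'})^{2}\right]&=\Xi(\bQ)-\Xi(\bM)+\vartheta_{k}-\vartheta_{j}\\
&\le\langle\bC_{k},\bQ\rangle-\langle\bC_{j},\bM\rangle=\tfrac{1}{2}\E\left[(\langle\bz_{\alpha},\bV\rangle-\langle\bz_{\alpha'},\bV'\rangle)^{2}\right].
\end{align*}
The Sudakov--Fernique inequality, with $\alpha$ ranging over the leaves, yields
\begin{equation}\label{eq:sf}
\E[\max K]+\E\left[\max_{\alpha}y_{\alpha}\right]\le\E\left[\max_{\alpha,\bV}\langle\bz_{\alpha},\bV\rangle\right].
\end{equation}
Descending the tree greedily shows that $\E[\max_{\alpha}y_{\alpha}]\ge\sqrt{N}(\sum_{j}\gamma_{j}\delta_{j}-o(1))$.

Put $\Omega_{j}(\bz)=\tr(\bz\bL_{j}^{-1}\bz^{\top})/2$, so that $\sqrt{N}\langle\bz,\bV\rangle\le N\tr(\bL_{k}\bQ)/2+\Omega_{k}(\bz)$.
If $\bz'$ is a matrix attached at depth $j$, a Gaussian integral gives
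\begin{equation*}
\gamma_{j}^{-1}\log\E\left[e^{\gamma_{j}\Omega_{j}(\bz+\bz')}\right]=\Omega_{j-1}(\bz)+NI_{j}/2.
\end{equation*}
Let $X_{\alpha}$ be the maximum of $\Omega_{k}(\bz_{\alpha'})$ over the leaves $\alpha'$ below $\alpha$.
For $\alpha$ at depth $j-1$ and $0<\gamma\le\gamma_{j}$, we claim that
\begin{equation*}
\gamma^{-1}\log\E\left[e^{\gamma X_{\alpha}}\mid\bz_{\alpha}\right]\le\Omega_{j-1}(\bz_{\alpha})+\sum_{i\ge j}\left(\frac{\log n_{i}}{\gamma_{i}}+\frac{NI_{i}}{2}\right).
\end{equation*}
This follows by downward induction on $j$.
Raise $\gamma$ to $\gamma_{j}$ by Jensen's inequality, bound the maximum over the children by the sum, apply the claim to each child using $\gamma_{j}\le\gamma_{j+1}$, and integrate.
At the root, Jensen's inequality gives
\begin{equation*}
\E\left[\max_{\alpha}\Omega_{k}(\bz_{\alpha})\right]\le\frac{N}{2}\left(\tr(\bL_{0}^{-1}\bC_{0})+\sum_{j}(I_{j}+\gamma_{j}\delta_{j})\right)+O(1).
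\end{equation*}
Substituting these bounds into \eqref{eq:sf} proves \eqref{eq:guerra}.
\end{proof}

\subsection{Proofs of Propositions \ref{prop:parisi} and \ref{prop:gap}}
A \emph{polygon} for $a$ is the maximum of the constant $B_{a}(0)$ and finitely many supporting lines of $B_{a}$.
Polygons are admissible and equal $1/\chi_{a}$ on $[0,\xi_{a}'(q_{a})]$.
There is a sequence of polygons $B$ increasing to $B_{a}$, and along it $\calP_{\xi_{a}}(B)\to\calE(a)$.
For any piecewise linear $B$, integration by parts gives
\begin{equation}\label{eq:parts}
B(\xi'(1))-\int_{0}^{1}B'(\xi'(q))\,q\diff\xi'(q)=\int_{0}^{1}B(\xi'(q))\diff q.
\end{equation}
Note also that $\mathrm{d}(q\xi'(q)-\xi(q))=q\diff\xi'(q)$.

\begin{proof}[Proof of Proposition \ref{prop:parisi}]
The case $s=0$ is trivial.
Let $B$ be a polygon for $a$.
Apply Lemma \ref{lem:guerra} with $p=1$ and a partition $0=\bM_{0}<\cdots<\bM_{k}=1$ whose image under $\xi_{a}'$ contains the breakpoints of $B$.
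Take $\bL_{j}=B(\xi_{a}'(\bM_{j}))$, so that the $\gamma_{j}$ are the slopes of $B$.
By \eqref{eq:parts}, the right-hand side of \eqref{eq:guerra} is $\calP_{\xi_{a}}(B)$.
This gives the upper bound.

For the lower bound, let $\xi$ be a Taylor polynomial of $\xi_{a}-\xi_{a}(0)$ of degree at least two.
Let $K$ be a centred Gaussian field on $\bbS$ with covariance $\xi(\langle\bv,\tv\rangle)$.
The field $H(a,\cdot)$ has the law of $K$ plus an independent centred field, so $\E[\max H(a,\cdot)]\ge\E[\max K]$.
The Parisi formula \citep[Theorem 1]{chen2013} states that, for $\beta>0$ and the uniform probability measure on $\bbS$,
\begin{equation*}
\lim_{N\to\infty}\frac{1}{N}\E\left[\log\int_{\bbS}e^{\beta\sqrt{N}K}\right]=\inf_{B}\left\{\beta\calP_{\xi}(B)-\frac{1+\log(\beta B(\xi'(1)))}{2}\right\}.
\end{equation*}
The infimum is over piecewise linear admissible functions that are constant on $[0,\xi'(0)]$ and have slopes at most $\beta$.
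In the notation of that theorem, applied to $\beta^{2}\xi$, we have set $D_{l}=\beta B(\xi'(q_{l}))$, so that the slopes are $\beta m_{l}$, and we have used \eqref{eq:parts}.

The left-hand side is at most $\beta\liminf N^{-1/2}\E[\max K]$, and $B(\xi'(1))\le2\calP_{\xi}(B)+\beta\xi'(1)$.
Dividing by $\beta$ and letting $\beta\to\infty$ gives $\liminf N^{-1/2}\E[\max K]\ge\calE(\xi)$.
As the degree grows, $\xi'/\xi_{a}'\to1$ uniformly on $[0,1]$.
Hence $\calE(\xi)\to\calE(a)$ by \eqref{eq:scale}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gap}]
We apply Lemma \ref{lem:guerra} with $p=2$, $\bQ_{12}=r$ and
\begin{equation*}
\Xi(\bM)=\xi_{a}(\bM_{11})+\xi_{\ta}(\bM_{22})+t\xi_{a\ta}(\bM_{12})+t\xi_{a\ta}(\bM_{21}).
\end{equation*}
This function is convex by Lemma \ref{lem:cov}-(i).

(Case 1: $r\le\sqrt{q_{a}q_{\ta}}$)
Let $B$ and $\tilde{B}$ be polygons for $a$ and $\ta$.
For small $|\lambda|$, start from
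\begin{equation*}
\bM_{0}=\begin{pmatrix}q_{a}&r\\r&q_{\ta}\end{pmatrix},\qquad
\bC_{0}=\begin{pmatrix}\xi_{a}'(q_{a})&t\xi_{a\ta}'(r)\\t\xi_{a\ta}'(r)&\xi_{\ta}'(q_{\ta})\end{pmatrix},\qquad
\bL_{0}=\begin{pmatrix}1/\chi_{a}&\lambda\\\lambda&1/\chi_{\ta}\end{pmatrix}.
\end{equation*}
We have $\bC_{0}\succeq0$ by Lemma \ref{lem:cov}, since $0\le\xi_{a\ta}'(r)\le\xi_{a\ta}'(\sqrt{q_{a}q_{\ta}})$.
At each step, raise one diagonal entry of $\bM_{j}$ so that the corresponding entry of $\bC_{j}$ crosses one linear piece of $B$ or $\tilde{B}$.
Let $\gamma_{j}$ be the slope of that piece, and take the pieces in order of increasing slope.

The diagonal entries of $\bL_{j}$ follow $B$ and $\tilde{B}$, and the off-diagonal entry stays equal to $\lambda$.
The diagonal entries of the inverses in \eqref{eq:guerra} are therefore $1/B+O(\lambda^{2})$ and $1/\tilde{B}+O(\lambda^{2})$.
Also, $(\bL_{0}^{-1})_{12}=-\lambda\chi_{a}\chi_{\ta}+O(\lambda^{2})$.
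These estimates are uniform over polygons, because $B\ge1/\chi_{a}$ and $\tilde{B}\ge1/\chi_{\ta}$.
By \eqref{eq:parts}, the right-hand side of \eqref{eq:guerra} is
\begin{equation*}
\calP_{\xi_{a}}(B)+\calP_{\xi_{\ta}}(\tilde{B})+\lambda\left(r-t\chi_{a}\chi_{\ta}\xi_{a\ta}'(r)\right)+O(\lambda^{2}).
\end{equation*}
The coefficient of $\lambda$ is negative if $r<0$, and non-zero by Lemma \ref{lem:fixed} if $r\ge0$.
Let the polygons increase to $B_{a}$ and $B_{\ta}$, and choose a small $\lambda$ of the opposite sign.

(Case 2: $a=\ta$ and $r>q_{a}$)
Let $B$ be a polygon for $a$, and put $x_{r}=\xi_{a}'(r)$.
Let $\bM_{j}$ have diagonal entries $q$ and off-diagonal entries $\min\{q,r\}$.
Here $q$ runs through a partition of $[0,1]$ whose image under $\xi_{a}'$ contains $x_{r}$ and the breakpoints of $B$.
In the basis $(1,\pm1)$, the matrix $\bC_{j}$ is diagonal with entries $x\pm t\min\{x,x_{r}\}$, where $x=\xi_{a}'(q)$.
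Take $\gamma_{j}=B'/(1+t)$ below $x_{r}$ and $\gamma_{j}=B'$ above $x_{r}$; these numbers are non-decreasing.
The recursion for $\bL_{j}$ is then solved by the diagonal entries $B(x)$ and
\begin{equation*}
B^{-}(x):=B(x)+\frac{2t}{1+t}\left(B(x_{r})-B(x)\right)_{+}.
\end{equation*}
The increments of $\vartheta$ are $2(1+t)q\diff x$ below $x_{r}$ and $2q\diff x$ above it.
Hence the right-hand side of \eqref{eq:guerra} equals
\begin{equation*}
2\calP_{\xi_{a}}(B)-\frac{1-t}{2}\int_{0}^{x_{r}}\left(\frac{1}{B}-\frac{1}{B^{-}}\right)\le2\calP_{\xi_{a}}(B)-\frac{1-t}{2}\xi_{a}'(0)\left(\frac{1}{B(0)}-\frac{1}{B^{-}(0)}\right).
\end{equation*}
Since $r>q_{a}$, the difference $B(x_{r})-B(0)$ is eventually bounded away from zero as $B$ increases to $B_{a}$.
This gives the strict inequality.
\end{proof}

\section{Proofs of the results in Section \ref{sec:limit}}

\subsection{Basic estimates and proof of Proposition \ref{prop:mean}}
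The centred variables $f_{a,\bv}(\zeta)$ satisfy $\|f_{a,\bv}\|_{\psi_{2}}\le C$ and $\|f_{a,\bv}-f_{\ta,\tv}\|_{\psi_{2}}\le C(|a-\ta|+\|\bv-\tv\|)$.
Dudley's entropy bound gives, for $K\in\{H_{n},H\}$ and $\epsilon\le1$,
\begin{equation}\label{eq:dudley}
\E[\max|K|]\le C\sqrt{N},\qquad \E\left[\max_{|a-\ta|+\|\bv-\tv\|\le\epsilon}|K(a,\bv)-K(\ta,\tv)|\right]\le C\sqrt{\epsilon N}.
\end{equation}
For every $1$-Lipschitz $\psi$ on $\R^{N+2}$, we have $|\psi(\zeta)-\psi(0,0,\bZ)|\le|T|+1$.
Gaussian concentration in $\bZ$ therefore gives
\begin{equation}\label{eq:lip}
\|\psi(\zeta)-\E[\psi(\zeta)]\|_{4}\le C.
\end{equation}
Let $S$ be the maximum of $H_{n}(a,\bv)$, or of $H_{n}(a,\bv)+\tilde{H}_{n}(\ta,\tv)$, over a non-random compact set.
It depends on at most $2n$ independent observations and is $Cn^{-1/2}$-Lipschitz in each.
By \eqref{eq:lip} and Burkholder's inequality,
\begin{equation}\label{eq:conc}
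\|S-\E[S]\|_{4}\le C.
\end{equation}

The next lemma uses Lindeberg's method with a smoothed maximum, as in \citet{chatterjee2005}.

\begin{lemma}\label{lem:lindeberg}
Let $j/n\to t$ and $a,\ta\in\calA$, and let $D\subset\bbS^{2}$ be non-empty and compact.
Then
\begin{equation*}
\E\left[\max_{D}\left(H_{n}(a,\bv)+\tilde{H}_{n}(\ta,\tv)\right)\right]=\E\left[\max_{D}\left(H(a,\bv)+\tilde{H}(\ta,\tv)\right)\right]+o(\sqrt{N}).
\end{equation*}
\end{lemma}

\begin{proof}
Write $H=\sqrt{t}H^{0}+\sqrt{1-t}H^{1}$ and $\tilde{H}=\sqrt{t}H^{0}+\sqrt{1-t}H^{2}$ with independent copies $H^{0},H^{1},H^{2}$.
By \eqref{eq:dudley}, replacing $t$ by $j/n$ costs $o(\sqrt{N})$.
At a cost of $C\sqrt{\epsilon N}$, we replace $D$ by an $\epsilon$-net $D'\subset D$ with $\log|D'|\le2N\log(C/\epsilon)$.
Let $\beta=N^{1/3}n^{1/6}$, which is at most $\sqrt{n}$ for large $n$.
The function $\Psi(x)=\beta^{-1}\log\sum_{\iota\in D'}e^{\beta x_{\iota}}$ differs from the maximum by at most $\beta^{-1}\log|D'|=o(\sqrt{N})$.

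The vectors $(f_{a,\bv}(\zeta_{i})+f_{\ta,\tv}(\tilde{\zeta}_{i}))_{(\bv,\tv)\in D'}$ are independent and centred.
Replace them one at a time by Gaussian vectors with the same covariances.
Let $\varphi$ be a vector of either kind, and let $x$ be the normalized sum of the other $n-1$ vectors.
Write $\langle\cdot\rangle_{u}$ for the average over $D'$ with weights proportional to $\exp(\beta(x_{\iota}+u\varphi_{\iota}/\sqrt{n}))$.
For $u\in[0,1]$,
\begin{equation*}
\left|\frac{\mathrm{d}^{3}}{\mathrm{d}u^{3}}\Psi\left(x+\frac{u\varphi}{\sqrt{n}}\right)\right|\le\frac{8\beta^{2}}{n^{3/2}}\langle|\varphi|^{3}\rangle_{u}\le\frac{8\beta^{2}}{n^{3/2}}\langle|\varphi|^{3}e^{|\varphi|}\rangle_{0}\langle e^{|\varphi|}\rangle_{0}.
\end{equation*}
The weights at $u=0$ are independent of $\varphi$, whose coordinates are uniformly subgaussian.
So the last product has bounded expectation.
The Taylor terms of orders zero, one and two have equal expectations for the two kinds of vector.
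The total error is thus at most $C\beta^{2}/\sqrt{n}=C\sqrt{N}(N/n)^{1/6}$.
Finally, let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mean}]
For fixed $a$, combine Lemma \ref{lem:lindeberg}, taking $\ta=a$ and $D=\bbS^{2}$, with Proposition \ref{prop:parisi} and \eqref{eq:conc}.
Uniformity in $a$ follows from a finite net of $\calA$, the bound \eqref{eq:dudley} and the continuity of $\calE$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:chaos}}
Call $(a,\ta,r)\in\calU\times\tilde{\calU}\times[-1,1]$ \emph{excluded} if it has a neighbourhood that contains $(\hat{a},\check{a},\langle\hat{\bv},\check{\bv}\rangle)$ with probability tending to zero.
By compactness and the continuity of $r_{t}$, it suffices to show that every triple with $r\neq r_{t}(a,\ta)$ is excluded.

(Step 1: Triples covered by Proposition \ref{prop:gap})
Let $3c>0$ be the gap in that proposition.
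Let $S$ be the maximum of $H_{n}+\tilde{H}_{n}$ over all pairs whose profiles and overlap are within $\epsilon$ of $(a,\ta,r)$.
Rotating one vector by an angle of at most $C\sqrt{\epsilon}$ makes the overlap exactly $r$.
By \eqref{eq:dudley} and Lemma \ref{lem:lindeberg}, for a small fixed $\epsilon$ and all large $n$,
\begin{equation*}
\E[S]\le\sqrt{N}\left(\calE(a)+\calE(\ta)-2c\right).
\end{equation*}
On the other hand, Proposition \ref{prop:mean} gives
\begin{equation*}
H_{n}(\hat{a},\hat{\bv})+\tilde{H}_{n}(\check{a},\check{\bv})=\sqrt{N}\left(\calE(\hat{a})+\calE(\check{a})+o_{\Pr}(1)\right).
\end{equation*}
If $\epsilon$ is small, then $\calE(\hat{a})+\calE(\check{a})\ge\calE(a)+\calE(\ta)-c$ on the neighbourhood.
By \eqref{eq:conc}, the triple is excluded.

(Step 2: Triples with $r>\sqrt{q_{a}q_{\ta}}$)
Let $(\hat{a}',\hat{\bv}')$ be obtained from the second sample by the rule that defines $(\hat{a},\hat{\bv})$.
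We have $0\le r_{t}(a,a)<q_{a}$.
Step 1, applied to these two maximizers, thus excludes $(a,a,r')$ for all $|r'|\ge q_{a}$.
By compactness, $a$ has a neighbourhood $\calO$ such that
\begin{equation*}
\Pr\left(\hat{a},\hat{a}'\in\calO,\ |\langle\hat{\bv},\hat{\bv}'\rangle|\ge q_{a}\right)\to0.
\end{equation*}
For $k\ge1$, put $\mathbf{T}=\E[\mathbf{1}\{\hat{a}\in\calO\}\hat{\bv}^{\otimes2k}\mid\zeta_{1},\ldots,\zeta_{j}]$.
The two samples are conditionally independent and identically distributed, so
\begin{equation*}
\E[\|\mathbf{T}\|^{2}]=\E\left[\mathbf{1}\{\hat{a},\hat{a}'\in\calO\}\langle\hat{\bv},\hat{\bv}'\rangle^{2k}\right]\le q_{a}^{2k}+o(1).
\end{equation*}
Define $\tilde{\calO}$ and $\tilde{\mathbf{T}}$ in the same way from $\ta$ and $(\check{a},\check{\bv})$.
The Cauchy--Schwarz inequality gives
\begin{equation*}
\E\left[\mathbf{1}\{\hat{a}\in\calO,\check{a}\in\tilde{\calO}\}\langle\hat{\bv},\check{\bv}\rangle^{2k}\right]=\E[\langle\mathbf{T},\tilde{\mathbf{T}}\rangle]\le(q_{a}q_{\ta})^{k}+o(1).
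\end{equation*}
The neighbourhoods do not depend on $k$.
Markov's inequality, followed by $k\to\infty$, shows that $(a,\ta,r)$ is excluded.
\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
For a non-empty compact $\calU\subset\calA$, put $S_{\calU}=\max_{\calU\times\bbS}H_{n}$.
Let $\calF_{i}=\sigma(\zeta_{1},\ldots,\zeta_{i})$.

(Step 1: Martingale approximation)
Fix $\calU\subset\calA_{+}$, and put $\Sigma=\sqrt{n}S_{\calU}$.
Let $\Sigma_{i}$ be the maximum of $\sum_{l\neq i}f_{\iota}(\zeta_{l})$ over $\iota\in\calU\times\bbS$, and let $\iota_{i}$ be a maximizer that depends only on $(\zeta_{l})_{l\neq i}$.
Define
\begin{equation*}
e_{i}:=\Sigma-\Sigma_{i}-f_{\iota_{i}}(\zeta_{i})\ge0,\qquad D_{i}^{\calU}:=\E[f_{\iota_{i}}(\zeta_{i})\mid\calF_{i}],\qquad M_{\calU}:=\frac{1}{\sqrt{n}}\sum_{i=1}^{n}D_{i}^{\calU}.
\end{equation*}
The $D_{i}^{\calU}$ are martingale differences, bounded in every $L^{p}$ uniformly in $n$ and $i$.

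As in \citet{bousquet2002}, evaluating each $\Sigma_{i}$ at a maximizer for the full sample gives $(n-1)\Sigma\le\sum_{i}\Sigma_{i}$.
By exchangeability and \eqref{eq:dudley},
\begin{equation*}
\E[e_{i}]=\E[\Sigma-\Sigma_{i}]\le\E[\Sigma]/n\le C\sqrt{N/n}.
\end{equation*}
Let $\bar{e}_{i}=e_{i}-\E[e_{i}\mid(\zeta_{l})_{l\neq i}]$.
Since $e_{i}\ge0$, we have $\|\bar{e}_{i}\|_{1}\le C\sqrt{N/n}$.
Since $e_{i}$ is $C$-Lipschitz in $\zeta_{i}$, \eqref{eq:lip} gives $\|\bar{e}_{i}\|_{4}\le C$.
Therefore
\begin{equation*}
\|\bar{e}_{i}\|_{2}\le\|\bar{e}_{i}\|_{1}^{1/3}\|\bar{e}_{i}\|_{4}^{2/3}\le C(N/n)^{1/6}.
\end{equation*}
The $i$th Doob martingale difference of $\Sigma$ is $D_{i}^{\calU}+\E[\bar{e}_{i}\mid\calF_{i}]$.
Orthogonality yields
\begin{equation}\label{eq:mart}
\|S_{\calU}-\E[S_{\calU}]-M_{\calU}\|_{2}\le C(N/n)^{1/6}.
\end{equation}

(Step 2: Conditional covariances)
Let $\mu_{i}^{\calU}$ be the conditional law of $\iota_{i}$ given $\calF_{i-1}$.
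Then $D_{i}^{\calU}=\int f_{\iota}(\zeta_{i})\mu_{i}^{\calU}(\mathrm{d}\iota)$, and so
\begin{equation*}
\E\left[D_{i}^{\calU}D_{i}^{\tilde{\calU}}\mid\calF_{i-1}\right]=\iint\xi_{a\ta}(\langle\bv,\tv\rangle)\diff\mu_{i}^{\calU}\diff\mu_{i}^{\tilde{\calU}}.
\end{equation*}
The product measure is the conditional law of the maximizers for two samples of size $n-1$ that share their first $i-1$ observations.
Take $i=\lceil tn\rceil$ with $t\in(0,1)$.
By Theorem \ref{thm:chaos}, replacing the integrand by $\rho_{t}(a,\ta)$ causes a bounded error that tends to zero in probability.
Integrating over $t$, we obtain, in every $L^{p}$ with $p<\infty$,
\begin{equation}\label{eq:bracket}
\frac{1}{n}\sum_{i=1}^{n}\E\left[D_{i}^{\calU}D_{i}^{\tilde{\calU}}\mid\calF_{i-1}\right]-\int_{0}^{1}\iint\rho_{t}(a,\ta)\diff\mu_{\lceil tn\rceil}^{\calU}\diff\mu_{\lceil tn\rceil}^{\tilde{\calU}}\diff t\to0.
\end{equation}

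For singletons, the integral in \eqref{eq:bracket} is $\Gamma(a,\ta)$.
We apply the martingale central limit theorem \citep[Corollary 3.1]{hall1980} to linear combinations; its Lindeberg condition follows from the bounded fourth moments.
Thus $\Gamma$ is a covariance and, for each finite $\calD\subset\calA_{+}$,
\begin{equation}\label{eq:fdd}
(M_{\{a\}})_{a\in\calD}\to(W(a))_{a\in\calD}
\end{equation}
in distribution.
The convergence also holds in $\mathsf{W}_{2}$, because the left-hand side is bounded in $L^{4}$.

Next, let $a\in\calU$, where $\calU$ has diameter at most $4\epsilon$ and lies in a fixed compact subset of $\calA_{+}$.
By \eqref{eq:bracket} and Lemma \ref{lem:fixed}, the predictable quadratic variation of $M_{\calU}-M_{\{a\}}$ is at most $C\epsilon^{1/8}$ plus a term that vanishes in every $L^{p}$.
Rosenthal's inequality \citep[Theorem 2.12]{hall1980} gives
\begin{equation}\label{eq:cell}
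\limsup_{n\to\infty}\|M_{\calU}-M_{\{a\}}\|_{96}\le C\epsilon^{1/16}.
\end{equation}

(Step 3: Competition between profiles)
Let $\epsilon$ be small, and let $\calD\subset\calA_{\ast}$ be an $\epsilon$-net of $\calA_{\ast}$ with $|\calD|\le C\epsilon^{-3}$.
For $a\in\calD$, let $\calU_{a}$ be the closed ball of radius $2\epsilon$ around $a$ in $\calA$, and put $\Delta_{n}(a)=\E[S_{\calU_{a}}]$.
Let $\calU_{0}$ be the closure of the rest of $\calA$.
Since $\calU_{0}$ is disjoint from $\calA_{\ast}$, Proposition \ref{prop:mean} gives $\E[S_{\calU_{a}}-S_{\calU_{0}}]\to\infty$.
By \eqref{eq:conc}, $(S_{\calU_{0}}-S_{\calU_{a}})_{+}\to0$ in $L^{2}$.
Hence $\sqrt{n}\calG_{n}-\max_{a\in\calD}S_{\calU_{a}}\to0$ in $L^{2}$.
Together with \eqref{eq:mart} and \eqref{eq:cell}, this gives
\begin{equation*}
\limsup_{n\to\infty}\left\|\sqrt{n}\calG_{n}-\max_{a\in\calD}\left(M_{\{a\}}+\Delta_{n}(a)\right)\right\|_{2}\le C|\calD|^{1/96}\epsilon^{1/16}\le C\epsilon^{1/32}.
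\end{equation*}

The map $x\mapsto\max_{a}(x_{a}+\Delta_{n}(a))$ is $1$-Lipschitz, and centring does not increase $\mathsf{W}_{2}$.
By \eqref{eq:fdd}, the distance in the theorem, with $\calD_{n}=\calD$, has upper limit at most $C\epsilon^{1/32}$.
Letting $\epsilon=\epsilon_{n}\to0$ slowly proves the first claim.

If $\theta_{0}=0$, the map $(\bX,Y)\mapsto(-\bX,-Y)$ preserves the law of the data and changes $b$ into $-b$ in the margin.
When $\calA_{\ast}$ is a symmetric pair, we take $\calD=\calA_{\ast}$.
The two shifts are then equal, and they disappear on centring.
\qed

\subsection{Proof of Corollary \ref{cor:laws}}
(i) For $t<1$, the kernel $r_{t}$ is the limit of the iterates of \eqref{eq:fixed} started at zero.
By \eqref{eq:hermite} and Schur's product theorem, it is positive semidefinite.
So is $\Gamma_{1}(a,\ta):=\Gamma(a,\ta)-\xi_{a\ta}(0)$.
The kernel $\Gamma_{1}$ is continuous, and its values are positive because $r_{t}>0$ for $t>0$ and $\xi_{a\ta}'>0$ on $[0,1]$.

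For a Lipschitz function $\psi$ of a standard Gaussian vector $\boldsymbol{\eta}$, we have $\Var(\psi(\boldsymbol{\eta}))=\int_{0}^{1}\E[\langle\nabla\psi(\boldsymbol{\eta}),\nabla\psi(\boldsymbol{\eta}_{u})\rangle]\diff u$, where $\boldsymbol{\eta}_{u}$ is a copy with correlation $u$ \citep[see][]{chatterjee2014}.
Hence the variance of the maximum of a Gaussian vector, with any mean, lies between the smallest and largest entries of its covariance matrix.
This gives the upper bound on $\Var(V_{n})$.
For the lower bound, write $W$ as the sum of independent processes with covariances $\xi_{a\ta}(0)$ and $\Gamma_{1}$, and condition on the first.
Theorem \ref{thm:main} transfers both bounds to $n\Var(\calG_{n})$.

(ii) This follows from Theorem \ref{thm:main} and $r_{1}(a,a)=q_{a}$.

(iii) By symmetry, $\xi_{\bar{a}}=\xi_{a}$.
Hence $(W(a)\pm W(\bar{a}))/2$ are independent with variances $\sigma_{\pm}^{2}$, which gives the stated limit.
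By \eqref{eq:hermite},
\begin{equation*}
\xi_{a}(r)-\xi_{a\bar{a}}(r)=\frac{1}{2}\sum_{k\ge0}\E[(h_{a,k}-h_{\bar{a},k})^{2}]r^{k}.
\end{equation*}
The constant term is positive, because $\Risk(a)=\Risk(\bar{a})$, $b\neq0$ and $x\mapsto\E[\ell(x+s\eta)]$ is strictly decreasing.
Comparing the iterates gives $r_{t}(a,\bar{a})\le r_{t}(a,a)$.
Therefore $\Gamma(a,\bar{a})<\Gamma(a,a)$ and $\sigma_{-}>0$.
The limit thus has a positive third cumulant.
\qed

\section{Proofs of the results in Section \ref{sec:appl}}

\begin{proof}[Proof of Lemma \ref{lem:closed}]
(i) Let $\phi$ and $\phi_{q}$ be the densities of $\eta$ and $(\eta,\eta_{q})$.
For $0\le q<1$,
\begin{gather*}
\xi_{a}'(q)=\E\iint\ell'(A_{a}+x)\ell'(A_{a}+y)\phi_{q}(x/s,y/s)\diff x\diff y,\\
\xi_{a}'(1)=s\,\E\int\ell'(A_{a}+x)^{2}\phi(x/s)\diff x.
\end{gather*}
Both expressions are strictly increasing in $s$.
By continuity in $q\in[0,1]$, the comparison \eqref{eq:scale} applies with some $\kappa<1$.

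(ii) Drop the subscript $a$.
The function $q\xi''(q)-\xi'(q)=-c_{1}+\sum_{k\ge3}k(k-2)c_{k}q^{k-1}$ is either constant or strictly increasing.
Hence $\bar{q}$ minimizes $\xi'(q)/q$ on $(0,1]$; call the minimum $\omega^{2}$.
If $\bar{q}<1$, then $\xi''(\bar{q})=\omega^{2}$ and $\xi''$ is strictly increasing.
Thus $\underline{\calE}\ge\omega$.
Since $\xi'(q)\ge\omega^{2}q$, every admissible $B$ satisfies
\begin{equation*}
2\calP_{\xi}(B)\ge\int_{0}^{\xi'(\bar{q})}\left(\frac{B}{\omega^{2}}+\frac{1}{B}\right)+\int_{\bar{q}}^{1}\left(B(\xi'(q))+\frac{\xi''(q)}{B(\xi'(q))}\right)\diff q\ge2\underline{\calE}.
\end{equation*}
Equality holds for the function with $B=\omega$ on $[0,\xi'(\bar{q})]$ and $B(\xi'(q))=\sqrt{\xi''(q)}$ for $q>\bar{q}$.
Its slope at $\xi'(q)$ is the derivative of $-(\xi'')^{-1/2}$ at $q$, so it is admissible under either condition.
The upper bound comes from a constant $B$.
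\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:logistic}]
(i) For $a=(0,0,R_{\bw})$ we have $\xi_{a}'(0)=R_{\bw}^{2}/4$.
Lemma \ref{lem:closed} then gives $\calE_{\ast}^{2}\ge R_{\bw}^{2}/4$.
A profile with $\xi_{a}'(1)<R_{\bw}^{2}/4$ therefore maximizes neither $\calE(a)$ nor $\xi_{a}'(1)$.
For any other profile, $\ell''\le1/4$ gives
\begin{equation*}
\xi_{a}''(1)=s^{4}\E[\ell''(A_{a}+s\eta)^{2}]\le R_{\bw}^{4}/16\le\xi_{a}'(1).
\end{equation*}
Hence $\bar{q}_{a}=q_{a}=1$ and $\calE(a)^{2}=\xi_{a}'(1)$.

(ii) By Lemma \ref{lem:closed}-(i), we may assume that $\btheta_{1}\neq\zero$, $m=R_{\bw}u$ and $s=R_{\bw}\sqrt{1-u^{2}}$ with $|u|<1$.
Since $|YT|=|T|$, the variable $YT$ has density $(1+\upsilon)\phi$ for an odd function $\upsilon$ with $|\upsilon|\le1$.
We must maximize $(1-u^{2})h(u)$, where
\begin{equation*}
h(u)=\E\left[(1+\upsilon(\eta))\ell'(R_{\bw}\eta_{u})^{2}\right].
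\end{equation*}
The odd part of $(\ell')^{2}$ is $1/2-\sigma$, where $\sigma(x)=1/(1+e^{-x})$ satisfies $|\sigma''|\le1/10$.
Let $\upsilon_{k}$ and $\psi_{k}$ be the Hermite coefficients of $\upsilon$ and of $1/2-\sigma(R_{\bw}\,\cdot)$.
Then $h(u)=h(0)+\sum_{k\text{ odd}}\upsilon_{k}\psi_{k}u^{k}$, with $|\upsilon_{k}|\le1$ and $\sum_{k}k(k-1)\psi_{k}^{2}\le R_{\bw}^{4}/100\le0.16$.
By the Cauchy--Schwarz inequality,
\begin{equation*}
h''(u)^{2}\le0.16\sum_{k\ge3}k(k-1)u^{2k-4}\le\frac{0.96u^{2}}{(1-u^{2})^{3}}.
\end{equation*}
Let $V$ be the maximum of $(1-u^{2})h(u)$, so that $V\ge h(0)\ge1/4$.
The function $V/(1-u^{2})-h(u)$ is non-negative and vanishes exactly at the maximizers.
Its second derivative is at least $(1/2+3u^{2}/2-|u|)(1-u^{2})^{-3}>0$.
So it has only one zero.

(iii) We have $s=R_{\bw}$ on $\calA_{\ast}$, and
\begin{equation*}
4\E[\ell'(Yb+s\eta)^{2}]=1+\E\left[\tanh^{2}\frac{b+s\eta}{2}\right]-2\E[Y]\,\E\left[\tanh\frac{b+s\eta}{2}\right].
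\end{equation*}
The expectation of $\tanh^{2}$ is even in $b$ and strictly increasing in $|b|$.
The expectation of $\tanh$ is odd and strictly increasing.
The maximizer is thus $b=-\operatorname{sgn}(\E[Y])R_{b}$ if $\E[Y]\neq0$.
If $\theta_{0}=0$, then $\E[Y]=0$ and the maximizers are $b=\pm R_{b}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hinge}]
Since $\xi_{a}''(1)=\infty$, the number $\bar{q}_{a}$ is the unique root in $(0,1)$ of $q\xi_{a}''(q)=\xi_{a}'(q)$.
We have $\underline{\calE}\le\calE$ everywhere.
By Lemma \ref{lem:closed}, it suffices to show that $(\xi_{a}'')^{-1/2}$ is concave on $[\bar{q}_{a},1)$ for $a\in\calA_{\ast}$.

For the profile $(0,0,R_{\bw})$ we have $\tau>0$, and so
\begin{equation*}
\xi'(q)\ge R_{\bw}^{2}\left(\frac{1}{4}+\frac{\arcsin q}{2\pi}\right)\ge0.4R_{\bw}^{2}q,\qquad q\in[0,1].
\end{equation*}
Hence $\calE_{\ast}^{2}\ge0.4R_{\bw}^{2}$.
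For $a\in\calA_{\ast}$, the bound $\calE_{\ast}^{2}\le\xi_{a}'(1)$ then gives $\E[\Phi(\tau)]\ge0.4$.
Thus $\xi_{a}'(0)=s^{2}\E[\Phi(\tau)^{2}]\ge0.16s^{2}>s^{2}/(2\pi)$.

Let $q\in[\bar{q}_{a},1)$, $y=1/(1+q)$ and $\psi(y)=-\log\E[e^{-y\tau^{2}}]$.
The function $\psi$ is concave and non-decreasing, and $\psi(0)=0$.
Since $\xi_{a}''(q)\ge\xi_{a}'(q)\ge s^{2}/(2\pi)$, formula \eqref{eq:hinge} gives $e^{-\psi(y)}\ge\sqrt{1-q}$.
Therefore
\begin{equation*}
0\le c:=(1-q)y\psi'(y)\le(1-q)\psi(y)\le\frac{1-q}{2}\log\frac{1}{1-q}\le\frac{1}{2e}.
\end{equation*}
Up to a constant factor, $(\xi_{a}'')^{-1/2}=e^{u}$ with $u(q)=\frac{1}{4}\log(1-q^{2})+\frac{1}{2}\psi(y)$.
Differentiating and using $\psi''\le0$, we find
\begin{equation*}
2(1-q^{2})u'=-(q+c),\qquad 4(1-q^{2})^{2}u''\le-2(1+q^{2})+4(1-q)c.
\end{equation*}
Hence $4(1-q^{2})^{2}(u''+(u')^{2})\le-2+4c+c^{2}<0$, and $e^{u}$ is concave.
\end{proof}

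\end{document}
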